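\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib,enumitem}
\usepackage[a4paper,margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\hf}{\widehat f}
\newcommand{\hu}{\widehat u}
\newcommand{\Lmin}{\underline L}
\newcommand{\Lmax}{\overline L}

\title{Exact Pattern Recovery in Piecewise Polynomial Signals:\\ A Corrected Theorem With a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Mehrizi and Chenouri (2020) says that their trend filtering algorithm, PRUTF, consistently recovers the pattern of a piecewise polynomial signal without staircases, and fails when a staircase is present. We show that this theorem cannot be proved at full strength, because it is false. For every polynomial degree, its hypotheses admit two signals that no estimator can reliably tell apart. We then prove a corrected theorem, which gives two-sided finite-sample bounds on the probability of recovery. The proof solves for the dual variables explicitly and applies Gaussian tail bounds. For piecewise constant signals, the corrected theorem describes the output of PRUTF. For higher degrees, it describes the fits that meet the constraints of PRUTF, and also the trend filtering estimate when each change has a single sign. An example shows that its positive part does not extend to the greedy search.
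\end{abstract}

\section{Introduction}

Trend filtering, introduced by \citet{steidl} and \citet{kim}, fits a piecewise polynomial whose knots are chosen by the data. It is therefore natural to ask when these knots are exactly the change points of the signal. We study this question in the model
\begin{equation}\label{model}
y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent $N(0,\sigma^2)$ errors. There are $J\ge1$ change points $0=\tau_0<\tau_1<\dots<\tau_{J+1}=n$, and $f$ is a polynomial of degree at most $r$ on each block $\{\tau_j+1,\dots,\tau_{j+1}\}$. With $D$ the difference matrix of order $r+1$, the trend filtering estimate solves
\begin{equation}\label{tf}
\min_{x\in\mathbb R^n}\ \tfrac12\|y-x\|_2^2+\lambda\|Dx\|_1 .
\end{equation}
An estimate $\hf$ \emph{recovers the pattern} if $\sgn(D\hf)=\sgn(Df)$ in every coordinate.

Most earlier work concerns the fused lasso, $r=0$. \citet{rinaldo} stated conditions for exact recovery, which \citet{rwa} pointed out to be incorrect. The latter authors wrote the dual variables as a random bridge plus a drift. They showed that even approximate recovery fails on long \emph{staircases}, that is, blocks lying between two changes of the same sign. \citet{qian} characterized the irrepresentable condition for this problem and bounded the recovery probability by $1/2$ when it fails. The small-noise regime is also studied by \citet{owrang} and \citet{son}. For $r=0$, then, the qualitative conclusions below are known.

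For $r=1$, \citet{rwb} gave a heuristic account of the staircase problem. \citet{ortelli} obtained prediction bounds for higher degrees by decoupling the blocks and interpolating the signs of the changes, and we use both devices. The work closest to ours is \citet{mc}. They proposed a path algorithm, PRUTF, and their main result (their Theorem~3) asserts for all $r$ that it is consistent without staircases and inconsistent with them.

Our aim was a simpler proof of that theorem. It is false as stated, so we prove a corrected version instead. The contributions are as follows.
\begin{itemize}
\item We disprove the consistency assertion for every $r$, by an argument that does not depend on the algorithm. The inconsistency assertion also needs an additional hypothesis, though a mild one.
\item We prove both corrected assertions from one formula for the dual variables, following the primal--dual witness scheme of \citet{wainwright}. No continuous-time process, crossing formula or lemma of \citet{mc} is needed.
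\item We show that the new lower bound on $\lambda$ is necessary up to constants when the blocks have comparable lengths, and that the new hypothesis on staircases cannot be weakened.
\end{itemize}

Section~\ref{s:not} defines the fits under study, and Section~\ref{s:dual} describes their dual variables on one block. Section~\ref{s:rec} contains the corrected theorem and the counterexamples. Section~\ref{s:disc} states what remains open. The proofs are in Appendix~A.

\section{Notations and Fundamental Concepts}\label{s:not}

\subsection{Notations}

The degree $r\ge0$ is fixed, and $d=r+1$, $m=n-d$. The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. We write $e_k$ for a standard basis vector, $\Phi$ for the standard normal distribution function, and $\nabla u_i=u_i-u_{i-1}$. The $m\times n$ matrix $D$ is given by $(Dx)_i=\sum_{l=0}^d(-1)^{d-l}\binom dl x_{i+l}$. It has full row rank, and its kernel consists of the polynomials of degree at most $r$. If $u\in\mathbb R^m$ is extended by zero, then
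\begin{equation}\label{adj}
(D^Tu)_i=(-1)^d\,\nabla^du_i,\qquad 1\le i\le n.
\end{equation}

Block $j$ has length $L_j=\tau_{j+1}-\tau_j$, and $\Lmin$ and $\Lmax$ are the smallest and largest lengths. As PRUTF requires, we assume $\Lmin\ge d$, and we take $J$ minimal subject to this.

A \emph{group} is a set $\{t-r,\dots,t\}\subseteq\{1,\dots,m\}$. Its \emph{anchor} is $t-\lceil r/2\rceil$, the dual index by which PRUTF records a change point. The vector $Df$ vanishes outside the union $\cA$ of the disjoint groups $A_j=\{\tau_j-r,\dots,\tau_j\}$, $1\le j\le J$. Let $s_j$ be the sign of $Df$ at the anchor of $A_j$, let $s_0=s_{J+1}=0$, and put
\[
\delta=\min_{i\in\cA}|(Df)_i|,\qquad S=\{1\le j<J:\ s_j=s_{j+1}\}.
\]
Thus $S$ lists the staircase blocks. We call $f$ \emph{coherent} if $\delta>0$ and $Df$ has constant sign on each $A_j$. For $r=0$ every signal is coherent. For $r\ge1$, splines with simple knots off the sampling grid are coherent, since the $d$-th differences of a truncated power are positive multiples of B-spline values.

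\subsection{The Dual Problem and the PRUTF Fits}

By the subgradient criterion, $\hf$ solves \eqref{tf} if and only if, for some $\hu$,
\begin{equation}\label{kkt}
\hf=y-D^T\hu,\qquad \|\hu\|_\infty\le\lambda,\qquad \hu_i=\lambda\sgn(D\hf)_i\ \text{ whenever }(D\hf)_i\ne0 .
\end{equation}
PRUTF places whole groups of dual coordinates on the boundary, which leads to the following notion.

\begin{definition}
A \emph{configuration} is a family of disjoint groups, each carrying a sign $\pm1$. Write $\hA$ for their union. Its \emph{fit} at $\lambda>0$ is $\hf=y-D^T\hu$, where $\hu=\lambda s$ on each group of sign $s$, and the other coordinates of $\hu$ are determined by $(D\hf)_i=0$ for $i\notin\hA$. The fit is \emph{admissible} if $\|\hu\|_\infty\le\lambda$ and $s\,(D\hf)_i>0$ at the anchor $i$ of each group of sign $s$. We denote by $R_\lambda$ the event that some admissible fit at $\lambda$ recovers the pattern.
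\end{definition}

The vector $\hu$ exists and is unique because the rows of $D$ are independent. The \emph{true configuration} consists of the groups $A_j$ with the signs $s_j$.

PRUTF searches greedily through configurations as $\lambda$ decreases. Its joining and leaving rules are meant to keep the fit admissible, and the analysis of \citet{mc} takes this for granted. For $r=0$, PRUTF is the path algorithm of \citet{tt}, which returns the solution of \eqref{tf} at every $\lambda$.

\section{Statistical Properties of the Dual Variables}\label{s:dual}

Consider one block of length $L\ge d$, with noise $\eta\sim N(0,\sigma^2I_L)$, and put $M=L-r$. Let $D_L$ be the $(M-1)\times L$ difference matrix of order $d$, and let $P_L$ be the orthogonal projection onto its kernel. The \emph{stochastic term} is
\[
W=(D_LD_L^T)^{-1}D_L\,\eta,\qquad\text{so that}\qquad D_L^TW=(I-P_L)\eta .
\]
Its coordinates are $W(1),\dots,W(M-1)$, and we set $W(k)=0$ for all other $k$. The \emph{drift profile} is the beta-binomial distribution function
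\[
F(k)=\sum_{i=1}^kp(i)\quad(-r\le k\le L),\qquad p(x)=\binom{x+r-1}{r}\binom{L-x}{r}\Big/\binom{L+r}{2r+1},
\]
where empty sums are zero and $p$ is read as a polynomial in $x$. For $r=0$, $W$ is a random walk bridge and $F(k)=k/L$.

\begin{theorem}\label{t:block}
For $1\le k<M$ write $k^*=\min(k,M-k)$.
\begin{enumerate}[label=(\alph*)]
\item {\bf Drift:} $F=0$ on $\{-r,\dots,0\}$ and $F=1$ on $\{M,\dots,L\}$. On $\{1,\dots,L\}$, the function $\nabla^dF$ is a polynomial of degree at most $r$ and $|\nabla^dF|\le CL^{-d}$. In particular $F(1)\le CL^{-d}$. For $1\le k<M$,
\[
\min\{F(k),1-F(k)\}=F(k^*)\ge c\,(k^*/L)^d .
\]
\item {\bf Variance:} $4^{-d}\sigma^2\le\Var W(k)\le\sigma^2(k^*)^{2d-1}$ for $1\le k<M$.
\item {\bf One-sided probability:} The number $q_r(L)=\Pr(W(k)\le0\text{ for all }k)$ does not depend on $\sigma$, and $0<q_r(L)\le(L-r)^{-c}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{p:block} contains the proof.

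\begin{remark}
The upper bound in (b) is Lemma~3.1 of \citet{ortelli}, and we reprove it. The classical identity $q_0(L)=1/L$ is the one used by \citet{rwa}. For an integrated simple random walk bridge, which is the lattice analogue of $r=1$, \citet{adl} found the order $L^{-1/2}$. Our proof of (c) uses the familiar device of sampling at geometrically spaced times. It covers all $r$ but does not identify the exponent.
\end{remark}

\section{Pattern Recovery and Theories}\label{s:rec}

\subsection{The Corrected Theorem}

Let $W_j$, $F_j$ and $M_j$ be the objects of Section~\ref{s:dual} for block $j$, with $\eta$ the restriction of $\varepsilon$ to that block. The $W_j$ are independent. Let $P$ be the block diagonal matrix with blocks $P_{L_j}$, and put
\[
g_j=s_j(1-F_j)+s_{j+1}F_j,\qquad b_{\tau_j+k}=(-1)^d(s_{j+1}-s_j)\nabla^dF_j(k)\quad(1\le k\le L_j).
\]

\begin{theorem}\label{t:char}
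Let $\delta>0$. Only the true configuration can have an admissible fit that recovers the pattern. The event $R_\lambda$ occurs if and only if both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item {\bf Block constraints:} $|W_j(k)+\lambda g_j(k)|\le\lambda$ for $0\le j\le J$ and $1\le k<M_j$.
\item {\bf Sign constraints:} $D(f+P\varepsilon-\lambda b)$ and $Df$ have the same signs on $\cA$.
\end{enumerate}
If $f$ is coherent, then $R_\lambda$ is exactly the event that the solution of \eqref{tf} recovers the pattern. In particular, for $r=0$ it is the event that PRUTF does so at $\lambda$.
\end{theorem}

This is proved in Appendix~\ref{p:char}.

\begin{remark}\label{r:zero}
Nothing is lost by assuming $\delta>0$. Fix $\lambda$ and a configuration, and let $\widehat P$ be the orthogonal projection onto $\{x:(Dx)_i=0\text{ for }i\notin\hA\}$. The fit is $\widehat Py$ plus a deterministic vector. For $i\in\hA$, row $i$ of $D\widehat P$ is nonzero, because the rows of $D$ are independent. Hence $D\hf$ almost surely has support exactly $\hA$. If $\delta=0$, this set cannot be the support of $Df$, for then $f$ would have fewer than $J$ change points. There are finitely many configurations, so $\Pr(R_\lambda)=0$.
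\end{remark}

At distance $k$ from the nearer end of a non-staircase block, the drift leaves a margin of order $\lambda(k/L)^d$, while the noise has size at most $\sigma k^{d-1/2}$. The constraint is thus tightest at $k=1$. On a staircase block there is no margin at all. The main theorem is accordingly stated in terms of
\[
\rho_j=\frac{\lambda}{\sigma L_j^{\,d}},\qquad Q=\prod_{j\in S}q_r(L_j),\qquad T=\sum_{j\in S}(L_j-d).
\]
Without staircases, $Q=1$.

\begin{theorem}\label{t:main}
There are constants $c$ and $C$, depending only on $r$, such that the following hold in model \eqref{model} whenever $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item {\bf Recovery:} If $0<\lambda\le c\,\delta\Lmin^d$, then
\[
\Pr(R_\lambda)\ge Q-C\sum_{j=0}^Je^{-c\rho_j^2}.
\]
\item {\bf Staircase blocks:} $\Pr(R_\lambda\text{ occurs for some }\lambda>0)\le Q\le(1+T)^{-c}$.
\item {\bf Necessity:} For every $\lambda>0$,
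\[
\Pr(R_\lambda)\le\exp\Big(-c\sum_{j:\,L_j>d}e^{-C\rho_j^2}\Big).
\]
\end{enumerate}
\end{theorem}

In the following corollary, every quantity other than $r$ may depend on $n$.

\begin{corollary}\label{cor}
\begin{enumerate}[label=(\alph*)]
\item If there is no staircase, then $\Pr(R_\lambda)\to1$ provided that
\begin{equation}\label{new}
\lambda\le c\,\delta\Lmin^d,\qquad \frac{\lambda}{\sigma\Lmax^d}\to\infty,\qquad \frac{\lambda}{\sigma\Lmax^d}\ge C\sqrt{\log(J+1)} .
\end{equation}
\item If $T\to\infty$, in particular if the longest staircase has length tending to infinity, then $\Pr(R_\lambda)\to0$ for every choice of $\lambda$ and $\sigma$. If $T$ is bounded and $\delta>0$, some choice of $\lambda$ and $\sigma$ keeps $\Pr(R_\lambda)$ bounded away from zero.
\item If $\Lmin>d$ and $\Pr(R_\lambda)\to1$, then $\lambda/(\sigma\Lmax^d)\to\infty$, and $\lambda/(\sigma\Lmin^d)\ge c\sqrt{\log(J+1)}$ for all large $n$.
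\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{p:main}.

\subsection{Why the Corrections Are Needed}

Let $\delta^*$ be the minimum of $|Df|$ over the anchors of the $A_j$, and let $\kappa=\Lmin^{r+1/2}/n^r$. Theorem~3 of \citet{mc} makes two claims about the probability that PRUTF recovers the pattern.
\begin{description}
\item[Claim A.] It tends to one if there is no staircase and, for some $\xi>0$,
\begin{equation}\label{old}
\begin{gathered}
\lambda<\frac{\delta^*\kappa^2}{2^{r+2}},\qquad \frac{\delta^*\kappa}{\sigma}\to\infty,\qquad \frac{\lambda\kappa}{\sigma}\to\infty,\\
\frac{\delta^*\kappa}{\sigma}>(1+\xi)\,2^{r/2+2}\sqrt{\log J},\qquad
\frac{\lambda\kappa}{\sigma}>(1+\xi)\,2^{-r/2-1}\sqrt{\log(n-J)} .
\end{gathered}
\end{equation}
\item[Claim B.] It tends to zero if there is a staircase.
\end{description}

\begin{theorem}\label{t:counter}
\begin{enumerate}[label=(\alph*)]
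\item {\bf Claim A fails for every $r$:} There are two signals without staircases that satisfy \eqref{old} with $\sigma=\lambda=1$ and have the following property. For all large $n$ divisible by $3$, every estimator recovers the pattern of at least one of them with probability at most $\Phi(1/2)<0.7$.
\item {\bf Claim B fails for short staircases:} For $r=0$ there are signals with a staircase, and choices of $\lambda$ and $\sigma$ satisfying \eqref{old}, for which PRUTF recovers the pattern with probability tending to $1/2$.
\item {\bf The search can fail however small the noise:} For $r=1$ and every $n\ge7$ there is a coherent signal $f$ with $J=1$ such that, for all $y$ in a neighbourhood of $f$, PRUTF never visits the true configuration.
\end{enumerate}
\end{theorem}

The examples are constructed in Appendix~\ref{p:counter}. Part (a) is Le Cam's two-point argument; see \citet{wang} for lower bounds of this kind when $r=0$. Part (c) shows that Theorem~\ref{t:main}(a) would be false with the output of the search in place of $R_\lambda$.

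\begin{remark}
In Appendix~A.3 of \citet{mc}, the event called $B_n$ is derived as a consequence of recovery and then used as a sufficient condition. The block constraints are never verified. The argument for Claim~B applies a continuous-time crossing formula to a finite sequence. When the change point fractions $\tau_j/n$ have distinct limits, Corollary~\ref{cor}(b) confirms Claim~B for admissible outputs.
\end{remark}

\section{Discussion}\label{s:disc}

Exact recovery is decided by the observations next to each change point, so longer blocks do not make it easier. For blocks of comparable length, a value of $\lambda$ satisfying \eqref{new} exists once $\delta/\sigma$ diverges and exceeds a large multiple of $\sqrt{\log(J+1)}$. Claim~A asks this only of $\delta^*\kappa/\sigma$, and the extra factor $\kappa$ is what makes it false. Since Theorem~\ref{t:counter}(a) covers all estimators, conditions \eqref{old} are also insufficient for the modified algorithm mPRUTF of \citet{mc}.

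We have not shown that the upper bound on $\lambda$ in \eqref{new} is optimal. For $r\ge1$ we have not determined when the greedy search reaches the true configuration, and our upper bounds in Theorem~\ref{t:main} apply to its output only when that output is admissible.

\appendix
\section*{Appendix A}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Theorem \ref{t:block}}\label{p:block}

\begin{enumerate}[label=(\alph*)]
\item The polynomial $p$ has degree $2r$. It vanishes at $1-r,\dots,0$ and at $M+1,\dots,L$, is positive on $\{1,\dots,M\}$, and satisfies $p(M+1-x)=p(x)$. Vandermonde's identity gives $\sum_{i=1}^Mp(i)=1$. This yields the boundary values of $F$ and the relation $1-F(k)=F(M-k)$. As $F$ is nondecreasing, $\min\{F(k),1-F(k)\}=F(k^*)$.

We have $\nabla F=p$ on $\{1-r,\dots,L\}$. Hence on $\{1,\dots,L\}$ the function $\nabla^dF=\nabla^rp$ is a polynomial of degree at most $r$. By the mean value theorem for differences, each of its values equals $p^{(r)}(x)$ for some $x\in[1-r,L]$. On this interval the $2r$ linear factors of $p$ have modulus at most $2L$, and the denominator of $p$ lies between $cL^{2r+1}$ and $CL^{2r+1}$. The product rule gives $|p^{(r)}(x)|\le CL^r/L^{2r+1}=CL^{-d}$. This also bounds $F(1)=\nabla^dF(1)$.

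For $1\le i\le M/2$ we have $\binom{i+r-1}{r}\ge i^r/r!$. Also $\binom{L-i}{r}\ge cL^r$, because $L-i\ge\max(r,L/2)$. So $p(i)\ge c\,i^r/L^d$, and summing over $i\le k^*$ gives the lower bound.

\item For $1\le k<M$ define $v_k\in\mathbb R^L$ by $v_k(i)=(-1)^d\binom{k-i+r}{r}$ for $i\le k$, and $v_k(i)=0$ otherwise. Repeated use of Pascal's rule gives $D_Lv_k=e_k$, so
\begin{equation}\label{rep}
W(k)=\langle W,D_Lv_k\rangle=\langle(I-P_L)\eta,\,v_k\rangle .
\end{equation}
From $l^r/r!\le\binom{l+r-1}{r}\le l^r$ for $l\ge1$ we get
\begin{equation}\label{size}
\|v_k\|_\infty\le k^r,\qquad c\,k^{2r+1}\le\|v_k\|_2^2\le k^{2r+1}.
\end{equation}
Thus $\Var W(k)\le\sigma^2k^{2d-1}$. Reversing the order of $\eta$ turns $W(k)$ into $(-1)^dW(M-k)$, so $k$ may be replaced by $k^*$. For the lower bound, the Cauchy--Schwarz inequality gives
\[
\Var W(k)=\sigma^2[(D_LD_L^T)^{-1}]_{kk}\ge\sigma^2/[D_LD_L^T]_{kk}\ge4^{-d}\sigma^2 .
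\]

\item By scaling, take $\sigma=1$. If $M=1$ then $q_r(L)=1$. Otherwise $W$ is a nondegenerate centred Gaussian vector, so $0<q_r(L)\le1/2$.

Let $k$ range over the $N$ numbers $1,2,4,\dots$ below $M$, so that $2^N\ge M$. Let $V$ be the matrix with rows $v_k/\|v_k\|_2$. By \eqref{size}, the row indexed by $k$ has $k$ nonzero entries, each of modulus at most $Ck^{-1/2}$. Rows $k\le l$ therefore have inner product at most $C\sqrt{k/l}$ in modulus. Summing two geometric series bounds the absolute row sums of $VV^T$, and hence $\|V\|_{\rm op}^2$, by a constant $K=K(r)$.

Put $Z=V(I-P_L)\eta$ and $X=\sum_k\max(Z_k,0)$. By \eqref{rep}, $W\le0$ implies $X=0$. Since $\Var Z_k\le1$ and $P_L$ has rank $d$,
\[
\sqrt{2\pi}\;\mathrm EX=\sum_k\sqrt{\Var Z_k}\ \ge\ \sum_k\Var Z_k=N-\operatorname{tr}(VP_LV^T)\ \ge\ N-dK .
\]
The Gaussian concentration inequality states that an $\ell$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\Pr(X\le\mathrm EX-t)\le e^{-t^2/(2\ell^2)}$ for $t>0$ \citep[Theorem~5.6]{blm}. Here $\ell=\sqrt{NK}$. If $N\ge2dK$, taking $t=\mathrm EX$ gives $q_r(L)\le e^{-N/(16\pi K)}$. If $N<2dK$, then $q_r(L)\le1/2\le2^{-N/(2dK)}$. In both cases $q_r(L)\le2^{-cN}\le M^{-c}$.
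\end{enumerate}

\subsection{Proof of Theorem \ref{t:char}}\label{p:char}

Suppose an admissible fit recovers the pattern. Then $D\hf$ has support $\cA$, so $\cA\subseteq\hA$ and every anchor of the configuration lies in $\cA$. Distinct anchors are at least $d$ apart, so each $A_j$ contains at most one. Hence $|\hA|\le dJ=|\cA|$ and $\hA=\cA$. A set splits into disjoint groups in at most one way, so the groups are the $A_j$. Admissibility forces their signs to be the $s_j$.

To compute the fit of the true configuration, define
\[
u_{\tau_j+k}=W_j(k)+\lambda g_j(k),\qquad 0\le j\le J,\quad -r\le k\le L_j .
\]
The ranges of blocks $j-1$ and $j$ overlap in $A_j$, where both formulas give $\lambda s_j$. The formulas give zero outside $\{1,\dots,m\}$. Applying \eqref{adj} on each block yields $D^Tu=(I-P)\varepsilon+\lambda b$, and so
\[
y-D^Tu=f+P\varepsilon-\lambda b .
\]
By Theorem~\ref{t:block}(a), this vector is a polynomial of degree at most $r$ on each block. Its image under $D$ therefore vanishes outside $\cA$, and uniqueness gives $u=\hu$. Now (a) says that $\|\hu\|_\infty\le\lambda$. Condition (b) says that $\hf$ recovers the pattern, which also gives the required signs at the anchors.

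Finally, let $f$ be coherent. On $R_\lambda$ the fit of the true configuration satisfies \eqref{kkt}, so it solves \eqref{tf}. Conversely, if the solution of \eqref{tf} recovers the pattern, then \eqref{kkt} shows that it is the fit of the true configuration and is admissible.

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{cor}}\label{p:main}

Let $H$ be the event that $s_jW_j(k)\le0$ for all $j\in S$ and all $k$. By independence and symmetry, $\Pr(H)=Q$.

\begin{enumerate}[label=(\alph*)]
\item Let $E$ be the event that
\[
|W_j(k)|\le\lambda F_j(k^*)\quad(0\le j\le J,\ 1\le k<M_j),\qquad |(DP\varepsilon)_i|<\delta/2\quad(i\in\cA).
\]
We check that $E\cap H\subseteq R_\lambda$. If $j\notin S$, then $s_js_{j+1}\le0$, so
\[
|g_j(k)|\le\max\{F_j(k),1-F_j(k)\}=1-F_j(k^*)
\]
and the block constraint holds. If $j\in S$, then $g_j=s_j$ and $0\le\lambda+s_jW_j(k)\le\lambda$, so it holds again. By Theorem~\ref{t:block}(a), $\lambda\|Db\|_\infty\le C\lambda\Lmin^{-d}$. This is at most $\delta/2$ if the constant in the hypothesis is small enough, and then the sign constraints hold. Thus $\Pr(R_\lambda)\ge Q-\Pr(E^c)$.

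Parts (a) and (b) of Theorem~\ref{t:block} and the Gaussian tail bound give
\[
\Pr\big(|W_j(k)|>\lambda F_j(k^*)\big)\le2x_j^{k^*},\qquad x_j=e^{-c\rho_j^2}.
\]
Each value of $k^*$ occurs at most twice, so block $j$ contributes at most $\min\{1,4x_j/(1-x_j)\}\le5x_j$ to $\Pr(E^c)$. Next, $\Var(DP\varepsilon)_i\le4^d\sigma^2$. Taking the constant in the hypothesis to be at most one, we also have $\delta/\sigma\ge\rho_j$ for all $j$. So the group $A_j$ contributes at most $2d\,e^{-c\rho_j^2}$. Summing over $j$ proves (a).

\item For $j\in S$ the block constraint reads $|\lambda+s_jW_j(k)|\le\lambda$. Hence $R_\lambda\subseteq H$ for every $\lambda$. By Theorem~\ref{t:block}(c), $Q\le\prod_{j\in S}(1+L_j-d)^{-c}\le(1+T)^{-c}$.

\item Let $L_j>d$. For $j\ge1$, the block constraint at $k=1$ implies $s_jW_j(1)\le2\lambda F_j(1)$. For $j=0$, the constraint at $k=M_0-1$ implies $s_1W_0(M_0-1)\le\lambda F_0(1)$. These events are independent, and by Theorem~\ref{t:block} the $j$-th has probability at most $\Phi(C\rho_j)$. Now use $\Phi(x)\le1-ce^{-x^2}\le\exp(-ce^{-x^2})$ for $x\ge0$.
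\end{enumerate}

For the corollary, put $\rho=\lambda/(\sigma\Lmax^d)=\min_j\rho_j$. Under \eqref{new} with $C$ large, $(J+1)e^{-c\rho^2}\le e^{-c\rho^2/2}\to0$, which gives its part (a). The first statement of part (b) follows from Theorem~\ref{t:main}(b) and Remark~\ref{r:zero}. If $T$ is bounded, then $Q$ takes finitely many values, all positive, and Theorem~\ref{t:main}(a) applies with $\lambda=c\,\delta\Lmin^d$ and $\sigma$ small enough. In part (c), Remark~\ref{r:zero} gives $\delta>0$ for large $n$, and Theorem~\ref{t:main}(c) forces $\sum_je^{-C\rho_j^2}\to0$. This sum is at least $e^{-C\rho^2}$ and at least $(J+1)e^{-C\max_j\rho_j^2}$, which gives both conclusions.

\subsection{Proof of Theorem \ref{t:counter}}\label{p:counter}

\begin{enumerate}[label=(\alph*)]
\item Let $f$ and $f'$ be the samples at $x=i/n$ of
\[
x^r\,\mathbf 1\{1/3<x\le2/3\}\qquad\text{and}\qquad x^r\,\mathbf 1\{1/3\le x\le2/3\}.
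\]
Each has $J=2$, and all derivatives of orders $0,\dots,r$ jump at both change points. For either signal and $0\le l\le r$, the $d$-th differences at $\tau_1-l$ and $\tau_2-l$ are, respectively,
\[
(1/3)^r(-1)^{r-l}\binom rl+O(1/n)\qquad\text{and}\qquad -(2/3)^r(-1)^{r-l}\binom rl+O(1/n).
\]
So for large $n$ there is no staircase, $\delta$ and $\delta^*$ are of order one, and $\kappa$ is of order $\sqrt n$. Hence \eqref{old} holds with $\sigma=\lambda=1$.

When $3$ divides $n$, the first change points are $n/3$ and $n/3-1$, so the two patterns differ. The signals differ in one coordinate, and $\|f-f'\|_2=3^{-r}\le1$. The total variation distance between $N(f,I)$ and $N(f',I)$ is therefore at most $2\Phi(1/2)-1$. An estimator cannot return both patterns at once, so its two success probabilities sum to at most $2\Phi(1/2)$.

\item Let $f$ take the values $0,1,2$ on blocks of lengths $\lfloor n/2\rfloor$, $2$ and $\lceil n/2\rceil-2$. Take $\sigma=n^{-2}$ and a small fixed $\lambda$. Then \eqref{old} holds, and $\rho_j\ge\lambda n$ for each $j$. On the middle block $W$ is a single centred Gaussian variable, so $Q=1/2$. Theorem~\ref{t:main} gives $\Pr(R_\lambda)\to1/2$, and by Theorem~\ref{t:char} this is the success probability of PRUTF.

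\item Put $G=(DD^T)^{-1}$, and let $\widehat P$ be as in Remark~\ref{r:zero}. We use two rules from the definition of PRUTF for $r=1$ \citep[Algorithm~1]{mc}. The first anchor is the index maximizing $|(GDy)_i|$, and it receives the sign of that entry. An anchor $t$ of sign $+1$ can later be removed only if $(D\widehat Py)_t<0$ for the current set $\hA$.

Choose $t$ to maximize $G_{tt}$. Theorem~\ref{t:block}(b) gives $G_{11},G_{mm}\le1$. For $w=(1,2,3,2,1,0,\dots,0)^T$, the Cauchy--Schwarz inequality gives $G_{33}\ge w_3^2/\|D^Tw\|_2^2=9/6$. Hence $1<t<m$. Since $G$ is positive definite, $|G_{it}|<G_{tt}$ for $i\ne t$.

Take $f^0$ with $Df^0=e_t$. Then $\widehat Pf^0=f^0$ whenever $t\in\hA$. By continuity, there is an open set $U\ni f^0$ on which the first anchor is $t$ with sign $+1$, and on which $(D\widehat Py)_t>0$ for each of the finitely many sets $\hA\ni t$. For $y\in U$, the group $\{t,t+1\}$ thus enters first and never leaves.

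Finally, choose $f\in U$ with $Df=a\,e_{t-1}+e_t$ for some small $a>0$. This signal is coherent, and its only group is $\{t-1,t\}$. For $y\in U$ its true configuration is never visited.
\end{enumerate}

\renewcommand\refname{Bibliography}
\end{document}
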